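# Parallelization of rational Krylov methods by equivalent poles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational Krylov space with $m$ distinct finite poles is spanned by its starting vector and the solutions of $m$ independent linear systems. This partial fraction basis can be exponentially ill-conditioned, which is the main obstacle to running the rational Arnoldi algorithm in parallel. We show that the same space can be described by other poles, for which the exponential growth disappears. For a diagonalizable matrix with eigenvector condition number $\kappa_V$, every rational Krylov space of dimension $m+1$ has a partial fraction basis with condition number $O(m^2\kappa_V/\delta)$, whose starting vector is within relative distance $\delta$ of the given one.

We use this idea in a randomized algorithm that computes a rational Krylov space of such an $N\times N$ matrix, with arbitrary prescribed poles, backward error $\delta$, and failure probability $\eta$. With $L=\log_2(N\kappa_V/(\delta\eta))$, it takes $O(L)$ parallel rounds of set-up and then one round per starting vector. Each round consists of $O(mL)$ solves, accurate to $O(L)$ bits, at complex shifts chosen by the algorithm. All other operations are assumed exact. No normality or eigenvalue separation is needed.

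## 1. Introduction

Rational Krylov spaces are used for eigenvalue problems, model reduction, matrix functions, and matrix equations. Let $A\in\mathbb C^{N,N}$ have spectrum $\Lambda$, let $b$ be a unit vector, and let $\mathcal P_m$ denote the polynomials of degree at most $m$, where $1\le m<N$. For $q\in\mathcal P_m$ with $q(A)$ nonsingular, the associated space is
$$
\mathcal Q_{m+1}(A,b,q)=\{p(A)q(A)^{-1}b:\ p\in\mathcal P_m\}.
$$
The roots of $q$ are its poles, and $q=1$ gives a polynomial Krylov space. Ruhe's rational Arnoldi algorithm [12] builds an orthonormal basis in $m$ steps, each of which waits for the linear system solve of the previous one.

If there are $m$ distinct finite poles $z_j$, no waiting is needed in exact arithmetic, because the space is spanned by
$$
b,\quad (A-z_1I)^{-1}b,\quad\dots,\quad (A-z_mI)^{-1}b. \tag{1.1}
$$
We write $W(b,z)$ for the matrix of these vectors, scaled to unit length, and call it a *partial fraction basis*. For diagonal $A$ it is Cauchy-like, and its condition number $\kappa(W)$ grows exponentially with $m$ when the poles are well separated from $\Lambda$; see [2].

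Parallel variants therefore solve only a few systems at a time. Skoogh [15] observed that they can be less accurate than the sequential algorithm. Berljafa and Güttel [4] introduced continuation pairs to control the condition number of the basis being orthogonalized. They proved that this basis cannot in general be made orthonormal with more than one process, and asked how well conditioned it can be. The related growth of residues is discussed in recent work of Güttel and Shao [9]. In these approaches the systems are solved at the poles of the desired space.

We drop that restriction. The poles of a space depend on which of its elements is regarded as the starting vector [3], and a tiny change of this vector can move them a long way. We call the resulting poles *equivalent* to the original ones. Our main results are the following.

* For diagonalizable $A$ there are always equivalent poles for which the fully parallel basis (1.1) has condition number at most $38m(m+1)\kappa_V/\delta$, where $\delta$ bounds the change of the starting vector (Theorem 2.3). The bound is independent of $N$, $b$, the eigenvalues, and the original poles.
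* A rational Krylov space of a nearby matrix and starting vector, with the prescribed poles, can be computed by a randomized algorithm in a number of rounds of inexact solves that is logarithmic in $N\kappa_V/\delta$ (Theorem 4.2). Only the last round depends on $b$. Arbitrary matrices are covered if the solves are performed with a small random perturbation of $A$ (Corollary 4.3).

The closest precedent that we know for the first result is Bini's device [6] of replacing $z^m$ by $z^m-\delta$, which turns one multiple pole into a ring of simple ones. Trading a small perturbation for a well-conditioned diagonalization is the theme of [7, 1]. Our proof combines Smale's use of Koebe's theorem for polynomial roots [16] with Demmel's view of conditioning as distance to an algebraic hypersurface [8].

In section 2 we prove the condition number bounds. In section 3 we show how to learn enough about the spectrum in few rounds. The parallel algorithm is given and analyzed in section 4, and section 5 contains a summary and open questions.

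Throughout, $\|\cdot\|$ is the 2-norm, $D(c,R)$ is a closed disc, $\|r\|_E=\max_E|r|$, and $\mathcal R$ denotes the range. For $A=X\operatorname{diag}(\lambda_i)X^{-1}$, we let $\kappa_V$ be an upper bound on $\|X\|\|X^{-1}\|$, and $y_i^*$ the $i$th row of $X^{-1}$ scaled to unit length.

## 2. Equivalent poles

In section 2.1 we bound the terms of a partial fraction expansion. We apply the bound to rational Krylov bases in section 2.2, and to uniform norms in section 2.3.

### 2.1. Partial fractions and the discriminant

For $f\in\mathcal P_m$, let $\Delta(f)$ be the coefficient of $x^m$ times the discriminant of formal degree $m$ (which is $1$ if $m=1$). This is a polynomial of degree $2m-1$ in the coefficients of $f$. It is nonzero exactly when $f$ has $m$ distinct finite roots $z_1,\dots,z_m$. In that case, for $p\in\mathcal P_m$,
$$
\frac{p(x)}{f(x)}=\alpha_0+\sum_{j=1}^m\frac{\alpha_j}{x-z_j},\qquad \alpha_j=\frac{p(z_j)}{f'(z_j)}\quad(j\ge1). \tag{2.1}
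$$
We call the $m+1$ summands the *terms* of $p/f$. They cannot cancel badly, at any point of the plane, unless $f$ is close to the zero set of $\Delta$.

**Lemma 2.1.** *Let $f,p\in\mathcal P_m$ satisfy $\Delta(f+tp)\neq0$ for all $|t|<\rho$. Then $|\alpha_0|\le1/\rho$, and whenever $f(x)\ne0$,*
$$
\Big|\frac{\alpha_j}{x-z_j}\Big|\le4\max\Big\{\frac1\rho,\ \Big|\frac{p(x)}{f(x)}\Big|\Big\},\qquad j=1,\dots,m. \tag{2.2}
$$

*Proof.* The coefficient of $x^m$ in $f+tp$ is a multiple of $1+t\alpha_0$, which gives the first claim.

The roots of $f+tp$ stay finite and simple for $|t|<\rho$. They are therefore holomorphic functions $z_j(t)$ on this disc, with $z_j'(0)=-\alpha_j$. We may assume $\alpha_j\neq0$. Then $z_j(\cdot)$ is injective. Indeed, a value taken at two different points would be a common root of $f$ and $p$, and hence a root for every $t$. By simplicity of the roots, $z_j(\cdot)$ would be constant.

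Let $\rho_x=\min\{\rho,|f(x)/p(x)|\}$. For $|t|<\rho_x$ we have $f(x)+tp(x)\ne0$, so $z_j(t)\neq x$. By Koebe's one-quarter theorem, the image of $|t|<\rho_x$ under $z_j(\cdot)$ contains the open disc of radius $\rho_x|\alpha_j|/4$ about $z_j$. Thus $|x-z_j|\ge\rho_x|\alpha_j|/4$. ∎

Because $\Delta$ has low degree, a small step suffices to get away from its zero set.

**Lemma 2.2.** *Let $f_0\in\mathcal P_m$.*

*(a) For any norm $\|\cdot\|$ on $\mathcal P_m$ and any $\delta>0$, there is a nonempty open set of $f$ with $\|f-f_0\|<\delta$ such that $\Delta(f+tp)\ne0$ whenever $\|p\|\le1$ and $|t|\le\delta/(6m)$.*

*(b) Let $p_0,\dots,p_n\in\mathcal P_m$ be such that $\Delta$ does not vanish identically on $f_0+\operatorname{span}\{p_i\}$. Let $f=f_0+\sum_i\theta_ip_i$, with the $\theta_i$ independent and uniform on $D(0,\sigma)$. With probability at least $1-\eta$, we have $\Delta(f+tp_i)\ne0$ for all $i$ and all*
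$$|t|<\sigma\sqrt{\frac{\eta}{2m(n+1)}}.$$

*Proof.* (a) Put $d=2m-1$. Let $|\Delta|$ attain its maximum $M>0$ over the closed ball $\|f-f_0\|\le\delta$ at $f_1$. A univariate polynomial of degree at most $d$ that is bounded by $M$ on the unit disc is bounded by $R^dM$ on the disc of radius $R\ge1$. Applied on complex lines through $f_0$, this gives $|\Delta|\le eM$ on the ball of radius $\delta(1+1/d)$.

Hence, for $\|p\|\le1$, the function $t\mapsto\Delta(f_1+tp)$ is bounded by $eM$ on $|t|\le\delta/d$ and has modulus $M$ at zero. By Jensen's inequality it has no zero with $|t|<\delta/(ed)$. Since $ed<6m$, all $f$ in the open ball that are close enough to $f_1$ have the required property.

(b) Fix $i$. For almost all values of the other coefficients, $\Delta(f)$ is a nonzero polynomial in $\theta_i$ with at most $2m-1$ roots. The probability that $\theta_i$ lies within $\rho$ of one of them is at most $(2m-1)\rho^2/\sigma^2$. Now sum over $i$. ∎

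### 2.2. Condition number of the partial fraction basis

Suppose that $\mathcal Q=\mathcal Q_{m+1}(A,b,q)$ has dimension $m+1$. Every $b'\in\mathcal Q$ can be written uniquely as $b'=f(A)q(A)^{-1}b$ with $f\in\mathcal P_m$. If $f(A)$ is nonsingular, then $\mathcal Q=\mathcal Q_{m+1}(A,b',f)$. This is the pole relocation of [3], and the two lemmas tell us how to use it.

**Theorem 2.3.** *Let $A$ be diagonalizable, let $\dim\mathcal Q=m+1$, and let $0<\delta\le1/2$.*

*(a) There exist $b'\in\mathcal Q$ with $\|b'-b\|\le\delta$ and distinct $z_1,\dots,z_m\in\mathbb C\setminus\Lambda$ such that $W=W(b',z)$ is a basis of $\mathcal Q$ and*
$$
\kappa(W)\le\frac{38\,m(m+1)\,\kappa_V}{\delta}. \tag{2.3}
$$

*(b) Let $V$ be an orthonormal basis of $\mathcal Q$, and let $b'=b+V\theta$, where the entries of $\theta$ are independent and uniform on $D(0,\delta/\sqrt{m+1})$. For $0<\eta<1$, with probability at least $1-\eta$ the conclusion of (a) holds for this $b'$ with the bound $12(m+1)^3\kappa_V/(\delta\sqrt\eta)$.*

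*Proof.* (a) Give $\mathcal P_m$ the norm $\|p(A)q(A)^{-1}b\|$. Choose $f$ by Lemma 2.2(a) with $f_0=q$. As the admissible set is open, we can arrange that no root $z_j$ of $f$ is an eigenvalue. Put $b'=f(A)q(A)^{-1}b$ and $\rho=\delta/(6m)$.

A unit vector $v\in\mathcal Q$ corresponds to a polynomial $p$ of norm one, and
$$
v=(p/f)(A)b'=\alpha_0b'+\sum_{j=1}^m\alpha_j(A-z_jI)^{-1}b'.
$$
Evaluating (2.2) at the eigenvalues gives the entrywise inequality
$$
\big|X^{-1}\alpha_j(A-z_jI)^{-1}b'\big|\le4\big(\rho^{-1}|X^{-1}b'|+|X^{-1}v|\big).
$$
Therefore every summand of $v$, including $\alpha_0b'$, has norm at most
$$
4\kappa_V\big(\|b'\|/\rho+1\big). \tag{2.4}
$$
Since $\|b'\|\le3/2$, this is at most $38m\kappa_V/\delta$. The norms of the summands are the moduli of the entries of $W^\dagger v$. Hence $\|W^\dagger\|\le38m\sqrt{m+1}\,\kappa_V/\delta$, while $\|W\|\le\sqrt{m+1}$.

(b) Apply Lemma 2.2(b) to the polynomials representing the columns of $V$. We may take $\rho=\delta\sqrt{\eta/2}\,(m+1)^{-3/2}$, and $f(A)$ is almost surely nonsingular. By (2.4), all entries of $W^\dagger V$ are at most $8\kappa_V/\rho$ in modulus. Thus $\kappa(W)\le8(m+1)^{3/2}\kappa_V/\rho$. ∎

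**Remark 2.4 (sharpness).** Neither the dependence on $\delta$ nor that on $\kappa_V$ in (2.3) can be made sublinear. Suppose that $b,Ab,\dots,A^{m+1}b$ are independent. Then $(A-z_jI)^{-1}b'\in\mathcal Q$ forces $f(z_j)=0$, so every partial fraction basis of $\mathcal Q$ arises as above.

If $\deg q<m$, then $b$ and the last $m$ columns of $W$ lie in the hyperplane of $\mathcal Q$ given by $\mathcal P_{m-1}$. The first column is within $\delta/(1-\delta)$ of that hyperplane, so $\kappa(W)\ge(1-\delta)/\delta$.

Next let $A=SCS^{-1}$, where $C$ is the $4\times4$ cyclic forward shift and $S=\operatorname{diag}(1,a,1,1)$ with $a\ge1$. Then we may take $\kappa_V=a$. Let $b=e_1$, $q=1$, and $m=2$. By (2.1), each row of $W^\dagger$ is a multiple of $(0,0,1,0)$ or $(1,z_j/a,z_j^2,0)$. Hence $\|W^\dagger e_2\|\le\|W^\dagger\|_F/(\sqrt2a)$. As $WW^\dagger e_2=e_2$, we obtain $\kappa(W)\ge\sqrt{2/3}\,a$ for every choice of $b'$.

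### 2.3. Poles that do not depend on the starting vector

Lemma 2.2(a) holds for any norm. The uniform norm gives a statement about rational functions on an arbitrary compact set.

**Theorem 2.5.** *Let $E\subset\mathbb C$ be compact with more than $m$ points, let $q\in\mathcal P_m$ have no root in $E$, and let $0<\delta\le1/2$. There is an $f\in\mathcal P_m$ with $m$ distinct roots $z_j\notin E$ such that $\|f/q-1\|_E\le\delta$ and, for every $p\in\mathcal P_m$, each term of $p/f$ is bounded on $E$ by $(24m/\delta)\|p/q\|_E$.*

*Proof.* Apply Lemma 2.2(a) with the norm $\|p/q\|_E$ and $f_0=q$. If $\|p/q\|_E=1$, then $|p/f|\le2\le6m/\delta$ on $E$, and Lemma 2.1 gives the bound. ∎

For example, if $E$ is the unit disc and $q=1$, one may take $f=1-\delta x^m$, as in [6]. Its roots surround $E$ at distance about $\log(1/\delta)/m$ for large $m$. This illustrates why there is no conflict with [2]: equivalent poles need not be well separated from the spectrum.

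**Corollary 2.6.** *With the poles of Theorem 2.5, let $A$ be any matrix with $\Lambda\subset E$ and $\|s(A)\|\le C_E\|s\|_E$ for all rational $s$ with poles outside $E$. Let $\|(A-z_jI)\hat x_j-b\|\le\varepsilon$ for $j=1,\dots,m$. Then for every $r=p/q$ with $p\in\mathcal P_m$,*
$$
\Big\|r(A)b-\alpha_0b-\sum_{j=1}^m\alpha_j\hat x_j\Big\|\le C_E\Big(2\delta+\frac{24m^2\varepsilon}{\delta}\Big)\|r\|_E .
$$

*Proof.* We have $\|r-p/f\|_E\le2\delta\|r\|_E$ and $\|\alpha_j(A-z_jI)^{-1}\|\le24C_Em\|r\|_E/\delta$. ∎

The corollary concerns functions that are of moderate size on a known set $E$. An orthonormal basis of $\mathcal Q$ may correspond to functions that are exponentially large on $E$, for instance if $E$ covers gaps in the spectrum. To compute the whole space we need a set that fits $\Lambda$ more closely.

## 3. Locating the spectrum

We now construct a set on which the functions in $\mathcal P_m/q$ are not much larger than on a slightly perturbed spectrum. The construction subdivides squares. Its main ingredient, Lemma 3.2, shows that only $O(m)$ squares need to be refined at each level, however many eigenvalues there are.

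### 3.1. The framework

From now on $A$ is diagonalizable, $\|A\|\le1$, and the bound $\kappa_V$ is known. A *solve* takes a shift $z\in\mathbb C$ and a vector $v$, and returns any $x$ with
$$
\|(A-zI)x-v\|\le\varepsilon(1+|z|)\|x\|. \tag{3.1}
$$
This is the guarantee of a backward stable solver. A *round* is a set of solves whose inputs depend only on earlier rounds. All other operations are taken to be exact, and none of them accesses $A$.

If $\operatorname{dist}(z,\Lambda)\ge\mu$ with $6\kappa_V\varepsilon\le\mu\le1$, then $(1+|z|)\|(A-zI)^{-1}\|\le3\kappa_V/\mu$. Hence
$$
\|x-(A-zI)^{-1}v\|\le\frac{6\kappa_V\varepsilon}{\mu}\,\|(A-zI)^{-1}v\|. \tag{3.2}
$$

Given $\delta,\eta\in(0,1/2]$ and a large absolute constant $C_0$, we set
$$
L=\log_2\frac{N\kappa_V}{\delta\eta},\qquad J=\lceil C_0L\rceil,\qquad h=2^{-J},\qquad k=4J,
$$
and assume $\varepsilon\le h^7$.

We write $u\lesssim v$, $v\gtrsim u$, or $u=\tilde O(v)$ if $|u|\le(2^LJ)^av$ for an absolute constant $a$ that does not depend on $C_0$. Thus $m,N,k,\kappa_V,1/\delta,1/\eta\lesssim1$. Only finitely many exponents $a$ occur. We choose $C_0$ so large that each quantity below that is $\lesssim h^{1/8}$ is less than a quarter of each quantity that is $\gtrsim1$.

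Let $g$ be uniform on the unit sphere of $\mathbb C^N$, and let $\beta=\sqrt\eta/(3N)$. The density of $y_i^*g$ is at most $N/\pi$. So for any fixed vector $v$,
$$
\mathbb P\big(|y_i^*(v+g)|\ge\beta\ \text{ for all } i\big)\ge1-\eta/9. \tag{3.3}
$$
For the rest of this section we assume that this event holds with $v=0$.

### 3.2. An exclusion test

We test squares with a discretized contour integral, as in the recursive integral method [10]. Consider a closed square with center $c$, $|c|\le5$, and side $\ell\in[h,1]$. Solve with right-hand side $g$ at the shifts $\zeta_\nu=c+2\ell e^{2\pi\mathrm i\nu/k}$, $\nu=1,\dots,k$, and call the results $x_\nu$. Put
$$v=\frac1k\sum_{\nu=1}^k(c-\zeta_\nu)x_\nu.$$
The square is *rejected* if $\max_\nu\|x_\nu\|\le\kappa_V/\ell$ and $\|v\|\le\beta/3$. Otherwise it is *accepted*.

**Lemma 3.1.** *A square containing an eigenvalue is accepted. An accepted square has an eigenvalue within $4\ell$ of its center.*

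*Proof.* We use the identity
$$
\frac1k\sum_\nu\frac{c-\zeta_\nu}{x-\zeta_\nu}=\Big(1-\Big(\frac{x-c}{2\ell}\Big)^k\Big)^{-1}.
$$
Suppose that the square contains $\lambda_i$ and that all $\|x_\nu\|\le\kappa_V/\ell$. By (3.1), $(\lambda_i-\zeta_\nu)y_i^*x_\nu=y_i^*g+\tilde O(\varepsilon/h)$. Since $|c-\zeta_\nu|\le2|\lambda_i-\zeta_\nu|$, we get $|y_i^*v|\ge2\beta/3-\tilde O(\varepsilon/h)>\beta/3$. So the square is accepted.

If no eigenvalue is within $4\ell$ of $c$, the exact solutions have norm at most $\kappa_V/(2\ell)$. By (3.2), $\|x_\nu\|\le\kappa_V/\ell$ and $\|v\|\le\kappa_V/(2^k-1)+\tilde O(\varepsilon/h)\le\beta/3$. ∎

### 3.3. A sampling inequality

The test tells us that there is an eigenvalue near each accepted square, but not where it is. This is enough to control $\mathcal P_m/q$ on all but $O(m)$ of the squares. The proof uses a discrete form of Rakhmanov's constrained equilibrium problem [11], and an argument at a maximum point in the spirit of Beurling's sampling theorems [5].

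**Lemma 3.2.** *There is an absolute integer constant $K$ with the following property. Let $0<\ell\le1$, and let $\mathcal C$ be a subset of diameter at most $8$ of a translate of the lattice $\ell\mathbb Z+\mathrm i\ell\mathbb Z$. From $\mathcal C$, $\ell$, $m$, and $q$ one can determine $\mathcal G\subset\mathcal C$ with $|\mathcal C\setminus\mathcal G|\le2Km$ such that, for all $c\in\mathcal G$, the disc $D(c,2\ell)$ contains no root of $q$ and*
$$
\|r\|_{D(c,2\ell)}\le8\sqrt{m/\ell}\;\|r\|_Y\qquad\text{for all } r\in\mathcal P_m/q .
$$
*Here $Y$ is any finite set that contains no root of $q$ and meets $D(c',59\ell)$ for every $c'\in\mathcal C$.*

*Proof.* Let $\mathcal C_0$ consist of the points of $\mathcal C$ at distance more than $5\ell$ from the roots of $q$. This omits at most $121m$ points. Put $n=Km$, where $K\ge121$. If $|\mathcal C_0|\le n$, take $\mathcal G=\emptyset$.

Otherwise choose $T\subset\mathcal C_0$ with $n$ points such that no exchange of a single point more than doubles
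$$
\prod_{\{t,t'\}\subset T}|t-t'|\ \prod_{t\in T}|q(t)|^{-K}.
$$
Such a set is found by repeated exchanges. Put $\mathcal G=\mathcal C_0\setminus T$ and
$$
F(x)=\frac{\prod_{t\in T}(x-t)}{q(x)^K},\qquad
\Phi(x)=\frac{\prod_{t\in T}\max\{|x-t|,\ell\}}{|q(x)|^K},\qquad
\mu=\min_{t\in T}|F'(t)|.
$$
Exchanging $t$ for $c\in\mathcal G$ multiplies the product by $|F(c)|/(|c-t||F'(t)|)$. Hence
$$
\Phi(c)=|F(c)|\le16\mu\qquad(c\in\mathcal G). \tag{3.4}
$$

*Step 1: $\Phi\ge\mu_0:=\ell\mu/(8n)$ on $\mathbb C$.* For $t\in T$, the function $F(x)/(x-t)$ has at most $2n$ finite zeros and poles, all at distance at least $\ell$ from $t$. So on $D(t,\ell/(4n))$ its modulus is at least $(1-\frac1{4n})^{2n}\mu\ge\mu/2$. This gives $\Phi\ge\ell\mu/2$ on the disc and $|F|\ge\mu_0$ on its boundary. Outside these $n$ discs $1/F$ is holomorphic, including at infinity. By the maximum principle, $\Phi\ge|F|\ge\mu_0$ there.

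*Step 2: an upper bound near $c\in\mathcal G$.* At most $121$ factors of $\Phi$ have $|t-c|\le5\ell$. Replace each of them by $9\ell$, and call the result $\Phi_1$. On $D(c,4\ell)$ we have $\Phi\le\Phi_1\le9^{121}\Phi$, and $\log(\Phi_1/\mu_0)$ is harmonic and nonnegative. Harnack's inequality and (3.4) give
$$
\Phi\le\mu_0\,\big(9^{121}\cdot128\,n/\ell\big)^3\qquad\text{on }D(c,2\ell). \tag{3.5}
$$

*Step 3: sampling.* For $r=p/q$, let
$$
G(x)=|p(x)|\prod_{t\in T}\max\{|x-t|,\ell\}^{-1/K},
$$
so that $|r|=G\,\Phi^{1/K}$. Outside the discs $D(t,\ell)$, the function $G^K$ is the modulus of $p^K/\prod_t(x-t)$, which is holomorphic there, including at infinity. So $G$ attains its global maximum at a point $x_0$ of one of these discs. Choose $y\in Y$ with $|y-x_0|\le60\ell$.

On $D=D(x_0,360\ell)$ define the holomorphic function
$$
\psi(x)=p(x)\prod_{|t-x_0|>361\ell}(x-t)^{-1/K}.
$$
There are at most $723^2$ other points $t$, and for each of them $\max\{|x-t|,\ell\}\in[\ell,721\ell]$ on $D$. Hence, for large $K$, the function $G$ equals $|\psi|$ times a positive weight that varies by a factor of at most $2$ on $D$. It follows that $|\psi|\le2|\psi(x_0)|$ on $D$. The Schwarz lemma gives
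$$|\psi(y)-\psi(x_0)|\le3|\psi(x_0)|\cdot\tfrac{60}{360},$$
and therefore $G(y)\ge G(x_0)/4$.

For $x\in D(c,2\ell)$, Step 1 and (3.5) now yield
$$
|r(x)|\le4G(y)\Phi(x)^{1/K}\le4\,|r(y)|\,\big(9^{121}\cdot128Km/\ell\big)^{3/K}.
$$
For a large enough absolute $K$ this is at most $8\sqrt{m/\ell}\,|r(y)|$. ∎

### 3.4. Subdivision

Take a square of side $4$ that contains the unit disc, placed so that no dyadic subsquare has a root of $q$ as its center.

> **Algorithm 3.1.** Locating the spectrum.
>
> 1. Let the candidates be the $16$ unit subsquares.
> 2. For $j=0,1,\dots,J$, with $\ell=2^{-j}$:
>    - Test all candidates in one round. Let $\mathcal C$ be the set of accepted centers.
>    - Find $\mathcal G\subset\mathcal C$ by Lemma 3.2. Its squares are *finished*, and the other accepted squares are *retained*.
>    - If $j<J$, the quarters of the retained squares are the next candidates.
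> 3. Among the centers retained at level $J$, choose a maximal subset $P$ with mutual distances at least $12h$.

Each level has at most $8Km$ candidates, and so needs $O(mL)$ solves. Let $(c,\ell)$ range over the centers and sides of all finished squares, and define
$$
\Omega=P\cup\bigcup_{(c,\ell)}D(c,\ell),\qquad
Y=P\cup\{\lambda\in\Lambda:\operatorname{dist}(\lambda,P)\ge52h\},
$$
$$
\|r\|_*^2=\sum_{c\in P}|r(c)|^2+\sum_{(c,\ell)}\frac1{2\pi}\int_0^{2\pi}|r(c+2\ell e^{\mathrm i\vartheta})|^2\,d\vartheta .
$$
The algorithm knows $\Omega$ and $\|\cdot\|_*$, while $Y$ is used only in the analysis. Neither set contains a root of $q$. We call an eigenvalue $\lambda$ *inner* if $D(\lambda,h/4)\subset\Omega$.

**Proposition 3.3.** *(a) Every eigenvalue is inner or lies within $13h$ of $P$. In particular, $Y\subset\Omega$.*

*(b) Every point of $P$ lies within $4h$ of an eigenvalue.*

*(c) For $r\in\mathcal P_m/q$ we have $\|r\|_\Omega\le2\|r\|_*\lesssim h^{-1/2}\|r\|_Y$.*

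*Proof.* By Lemma 3.1, each eigenvalue lies in a finished square or in a square retained at level $J$. In the first case it is inner, and in the second it is within $h+12h$ of $P$. Part (b) also follows from Lemma 3.1.

The first inequality in (c) is the Cauchy–Schwarz inequality for the Taylor series of $r$ at the finished centers. For the second, an accepted center at a level with side $\ell$ is within $4\ell+52h\le56\ell$ of $Y$. So Lemma 3.2 applies with this $Y$ at every level. Finally, $\|r\|_*^2$ has $O(mJ)$ summands. ∎

## 4. A parallel rational Krylov algorithm

We shall choose equivalent poles with respect to $\Omega$. A point of $P$ may, however, stand for many eigenvalues that the solver cannot resolve. In section 4.1 we construct functions that treat such eigenvalues as if they were located at that point. The algorithm follows in section 4.2 and its analysis in section 4.3.

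### 4.1. A rational partition of unity

We use a holomorphic version of Shepard's inverse distance weights [14], with random coefficients. Put $u_\infty=(26h)^{-k}$, and $u_c(x)=(x-c)^{-k}$ for $c\in P$. With $\gamma_c$ independent and uniform on the unit disc, let
$$
S=\sum_{c\in P\cup\{\infty\}}\gamma_cu_c,\qquad F_c=\frac{\gamma_cu_c}{S}\qquad(c\in P\cup\{\infty\}). \tag{4.1}
$$
These rational functions sum to one.

**Lemma 4.1.** *With probability at least $1-2\eta/9$, the following statements hold for all $\lambda\in\Lambda$.*

*(a) $F_c(\lambda)\lesssim1$ for all $c\in P\cup\{\infty\}$.*

*(b) $F_c(\lambda)\lesssim h^4$ in each of these cases:*

* *$c\in P$ and $|\lambda-c|\ge52h$;*
* *$c=\infty$ and $\operatorname{dist}(\lambda,P)\le13h$;*
* *$\lambda$ is within $4h$ of a point of $P$ other than $c$.*

*(c) The $F_c$ have partial fraction expansions with $k|P|$ common simple poles $\zeta_\nu$. These satisfy $|\lambda-\zeta_\nu|\gtrsim h$, and every term is $\lesssim1$ at $\lambda$.*

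*Proof.* If $P$ is empty, then $F_\infty=1$ and there is nothing to prove. Otherwise fix $\lambda$, and let $u_*$ be a weight of largest modulus at $\lambda$, possibly infinite. It belongs to a nearest point of $P$ or to $\infty$. All points of $P$ other than a nearest one are at distance at least $6h$ from $\lambda$. Consequently each ratio $u_c/u_*$ is holomorphic on $D(\lambda,h/k)$, and is bounded there by
$$\Big(1+\frac1{6k}\Big)^k\Big(1-\frac1{6k}\Big)^{-k}\le2.$$

The value $(S/u_*)(\lambda)$ is $\gamma_*$ plus an independent quantity. With probability at least $1-\eta/9$, its modulus is therefore at least $\sqrt{\eta/(9N)}$ for every $\lambda$. In that case
$$(u_c/S)(\lambda)\lesssim|(u_c/u_*)(\lambda)|\le1,$$
which proves (a). In each case of (b) the last ratio is at most $2^{-k}=h^4$. Since $|S/u_*|\le2(|P|+1)$ on $D(\lambda,h/k)$, the Schwarz lemma shows that all zeros of $S$ are at distance $\gtrsim h$ from $\lambda$.

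Let $\Pi=\prod_{c\in P}(x-c)^k$. The polynomial $\Pi S$ has $k|P|$ distinct roots, namely the zeros of $S$, provided that all $\gamma_c\ne0$ and $-\gamma_\infty u_\infty$ is not a critical value of $\sum_{c\in P}\gamma_cu_c$. So Lemma 2.2(b) applies in degree $k|P|$, with $f_0=0$ and the polynomials $\Pi u_c$. With probability at least $1-\eta/9$ it gives a radius $\rho\gtrsim1$. By Lemma 2.1, the terms of $u_c/S$, and hence those of $F_c$, are $\lesssim1$ on $\Lambda$. ∎

### 4.2. Description of the algorithm

If $\Omega$ has more than $m$ points, then $\|\cdot\|_*$ is a Hilbert space norm on $\mathcal P_m/q$. We call this the *regular case*. The other case corresponds to a lucky breakdown.

> **Algorithm 4.2.** Parallel computation of a rational Krylov space.
>
> *Set-up, independent of $b$.*
>
> 1. Run Algorithm 3.1 and draw the functions (4.1).
> 2. In the regular case, take a $\|\cdot\|_*$-orthonormal basis $r_0,\dots,r_m$ of $\mathcal P_m/q$. Put $f=q\,(1+\sum_i\theta_ir_i)$, with $\theta_i$ independent and uniform on $D(0,h^{1/8})$. Let $z_1,\dots,z_m$ be the roots of $f$, let $d_j=\operatorname{dist}(z_j,\Omega)$, and draw $\hat z_j$ uniformly from $D(z_j,h^2)$. Define $w_0=1$ and
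> $$
> w_j(x)=\frac{d_j\,F_\infty(x)}{x-\hat z_j}+\sum_{c\in P}\frac{d_j\,F_c(x)}{c-z_j},\qquad j=1,\dots,m. \tag{4.2}
> $$
> 3. Otherwise, let the functions $w_j$ be the $F_c$ with $c\in P$.
>
> *For a given starting vector $b$.*
>
> 4. Put $b_1=b+(\delta/4)g'$, with $g'$ uniform on the unit sphere.
> 5. In one round, solve with right-hand side $b_1$ at all poles of the $w_j$.
> 6. Combine the solutions according to the partial fraction expansions of the $w_j$, to obtain $\hat w_j\approx w_j(A)b_1$. Return the matrix $\widehat W$ with these columns.

If $P$ is empty, then $F_\infty=1$ and the last two steps compute a scaled basis of the form (1.1), with exactly $m$ solves.

### 4.3. Backward error

**Theorem 4.2.** *There is an absolute constant $C$ such that the following holds. Let $A\in\mathbb C^{N,N}$ be diagonalizable with $\|A\|\le1$ and eigenvector condition number at most $\kappa_V$. Let $1\le m<N$, let $q\in\mathcal P_m$ with $q(A)$ nonsingular, and let $\delta,\eta\in(0,1/2]$. Put $L=\log_2(N\kappa_V/(\delta\eta))$. Assume that the solves satisfy (3.1) with $\varepsilon\le2^{-CL}$, and that all other operations are exact.*

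*Then Algorithm 4.2 uses at most $CL$ rounds of set-up and one round per starting vector, with at most $CmL$ solves per round. For each fixed unit vector $b$, with probability at least $1-\eta$, the matrix $\widehat W$ has full column rank, $\kappa(\widehat W)\le2^{CL}$, and*
$$
\mathcal R(\widehat W)=\mathcal Q_{m+1}(\hat A,\hat b,q)
$$
*for some $\hat A$ and $\hat b$ with $\|\hat A-A\|\le\delta$ and $\|\hat b-b\|\le\delta$. This space either has dimension $m+1$ or is $\hat A$-invariant.*

*Proof.* There are $J+1$ rounds of set-up, each with at most $8Kmk$ solves. The last round has at most $m+k|P|$ solves, and $|P|\le2Km$.

We assume the following events, whose total failure probability is at most $6\eta/9$. The last two concern only the regular case.

* The event (3.3) holds for $g$ with $v=0$, and for $g'$ with $v=4b/\delta$. In particular, $|y_i^*b_1|\gtrsim1$ for all $i$.
* The conclusions of Lemma 4.1 hold.
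* Lemma 2.2(b) holds for $f$ and the polynomials $qr_i$, with a radius $\rho\gtrsim h^{1/8}$.
* Every $\hat z_j$ is at distance $\gtrsim h^2$ from $\Lambda$ and from all $\zeta_\nu$. This follows by comparing areas, as there are $\lesssim1$ points to avoid.

We treat the regular case in Steps 1–5.

*Step 1: the scalar basis is well conditioned.* By Proposition 3.3(c),
$$\|f/q-1\|_\Omega\lesssim h^{1/8}. \tag{4.3}$$
Hence $1/2\le|f/q|\le2$ on $\Omega$, and $d_j>0$. Put $s_0=1$ and $s_j(x)=d_j/(x-z_j)$, so that $\|s_j\|_\Omega=1$.

By Lemma 2.1, the terms of each $qr_i/f$ are $\lesssim h^{-1/8}$ on $\Omega$. Write $s=\sum_ja_js_j$ as $qr/f$ with $r\in\mathcal P_m/q$. By linearity, $\|a\|\lesssim h^{-1/8}\|r\|_*$. Proposition 3.3(c) and $Y\subset\Omega$ then give
$$
\|a\|\lesssim h^{-5/8}\,\Big\|\sum_{j=0}^ma_js_j\Big\|_Y\qquad(a\in\mathbb C^{m+1}). \tag{4.4}
$$
Apply this to $s_j-s_j(x_0)$ with $x_0\in\Omega$. That function is bounded on $\Omega$ by $\operatorname{diam}(\Omega)/d_j$, so
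$$
d_j\lesssim h^{-1},\qquad z_j\lesssim h^{-1}. \tag{4.5}
$$

*Step 2: the functions $w_j$ on the spectrum.* For $\lambda\in\Lambda$ define the linear functional
$$
\tau_\lambda(s)=F_\infty(\lambda)s(\lambda)+\sum_{c\in P}F_c(\lambda)s(c),
$$
where the first summand is omitted if $\lambda$ is not inner.

If $\lambda$ is inner, then $|\lambda-z_j|\ge\max\{d_j,h/4\}$, and so $d_j/(\lambda-\hat z_j)=s_j(\lambda)+\tilde O(h)$. If it is not inner, then $F_\infty(\lambda)\lesssim h^4$ by Proposition 3.3(a) and Lemma 4.1(b). The first summand of (4.2) is then $\lesssim h^{-1}h^4h^{-2}=h$. In both cases,
$$
w_j(\lambda)=\tau_\lambda(s_j)+\tilde O(h)\quad(0\le j\le m),\qquad \tau_\lambda(s)\lesssim\|s\|_\Omega. \tag{4.6}
$$

For every $y\in Y$ there is a $\lambda\in\Lambda$ with
$$
\tau_\lambda(s)=s(y)+\tilde O(h^4\|s\|_\Omega). \tag{4.7}
$$
If $y\in P$, take an eigenvalue within $4h$ of $y$. Otherwise take $\lambda=y$, which is inner. By Lemma 4.1(b), all the $F_c(\lambda)$ except the coefficient of $s(y)$ are $\lesssim h^4$. Since the $F_c$ sum to one, (4.7) follows.

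The fact that they sum to one also gives, for $j\ge1$,
$$
(\lambda-z_j)w_j(\lambda)-d_j=(\hat z_j-z_j)\frac{d_jF_\infty(\lambda)}{\lambda-\hat z_j}+\sum_{c\in P}(\lambda-c)F_c(\lambda)s_j(c)=\tilde O(h). \tag{4.8}
$$
Here the first summand is $\lesssim h^2$, and $(\lambda-c)F_c(\lambda)\lesssim h$ by Lemma 4.1(a),(b).

*Step 3: the errors of the solves.* If $\alpha/(x-\zeta)$ is a term of $F_\infty$, then
$$
\frac{\alpha}{(x-\zeta)(x-\hat z_j)}=\frac{\alpha}{(\hat z_j-\zeta)(x-\hat z_j)}-\frac{\alpha}{(\hat z_j-\zeta)(x-\zeta)} .
$$
The left-hand side and the last fraction are $\lesssim h^{-2}$ on $\Lambda$, and hence so is the remaining fraction. With (4.5) and Lemma 4.1(c), all terms of $w_j$ are therefore $\lesssim h^{-3}$ on $\Lambda$. By (3.2), every solve in the last round has relative error $\lesssim\varepsilon h^{-2}$. Thus
$$
\|\hat w_j-w_j(A)b_1\|\lesssim\varepsilon h^{-5}\le h^2,\qquad \hat w_0=b_1. \tag{4.9}
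$$

*Step 4: the computed basis is well conditioned.* Let $\|a\|=1$. By (4.4), (4.6), and (4.7), there is an eigenvalue $\lambda_i$ with $|\sum_ja_jw_j(\lambda_i)|\gtrsim h^{5/8}$. Multiplying $\widehat Wa$ by $y_i^*$ and using (4.9), we obtain $\|\widehat Wa\|\gtrsim h^{5/8}$. Together with the upper bound from (4.6), this gives
$$
\|\widehat W^\dagger\|\lesssim h^{-5/8},\qquad\|\widehat W\|\lesssim1 .
$$

*Step 5: the nearby problem.* Let $R$ have zero as its first column, followed by the residuals $(A-z_jI)\hat w_j-d_jb_1$. By (4.5), (4.8), and (4.9), $\|R\|\lesssim h$. Put $\hat A=A-R\widehat W^\dagger$. Then
$$
\|\hat A-A\|\lesssim h^{3/8},\qquad \hat A\hat w_j=z_j\hat w_j+d_jb_1\quad(1\le j\le m). \tag{4.10}
$$

Define a linear bijection $\Psi:\mathcal P_m\to\mathcal R(\widehat W)$ by $\Psi(p)=\sum_ja_j\hat w_j$, where $p/f=\sum_ja_js_j$. Since $xs_j=z_js_j+d_j$, equation (4.10) says that $\Psi(xp)=\hat A\Psi(p)$ for $p=fs_1,\dots,fs_m$. These polynomials span $\mathcal P_{m-1}$. Hence
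$$\Psi(p)=p(\hat A)\Psi(1)\qquad(p\in\mathcal P_m).$$

This relation depends only on the restriction of $\hat A$ to $\mathcal U=\Psi(\mathcal P_{m-1})$. For each root $\xi$ of $q$, the matrix $\hat A-\xi I$ is injective on $\mathcal U$, because it maps $\Psi(p)$ to $\Psi((x-\xi)p)$. So $\det(\hat A+E-\xi I)$ is a nonzero polynomial on the space of matrices $E$ that vanish on $\mathcal U$. After adding an arbitrarily small such $E$, we may assume that $q(\hat A)$ is nonsingular. With $\hat b=\Psi(q)$ we then have
$$
\Psi(p)=p(\hat A)q(\hat A)^{-1}\hat b\qquad(p\in\mathcal P_m), \tag{4.11}
$$
that is, $\mathcal R(\widehat W)=\mathcal Q_{m+1}(\hat A,\hat b,q)$.

To estimate $\hat b$, write $q/f-1=\sum_ja_js_j$, so that $\hat b-b_1=\widehat Wa$. By (4.3), this function is $\lesssim h^{1/8}$ on $\Omega$, and so $\|a\|\lesssim h^{-1/2}$ by (4.4). Now (4.6) and (4.9) give
$$\|\hat b-b_1\|\lesssim h^{1/8}+h\|a\|\lesssim h^{1/8}.$$
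Since $\|b_1-b\|=\delta/4$, our choice of $C_0$ makes both backward errors at most $\delta$.

*Step 6: lucky breakdown.* If $\Omega$ has at most $m$ points, then $\Omega=P$ and no eigenvalue is inner. Hence $F_\infty\lesssim h^4$ on $\Lambda$. By (3.2) and Lemma 4.1(c), the computed columns satisfy $\|\hat w_c-F_c(A)b_1\|\lesssim h^6$.

At an eigenvalue within $4h$ of $c\in P$, we have $F_c=1+\tilde O(h^4)$, and all other functions (4.1) are $\lesssim h^4$. As in Step 4, this gives $\|\widehat W^\dagger\|,\|\widehat W\|\lesssim1$. Moreover, $\|(A-cI)\hat w_c\|\lesssim h$.

As in Step 5, there is therefore an $\hat A$ with $\|\hat A-A\|\lesssim h$ and $\hat A\hat w_c=c\hat w_c$. Since $q$ has no root in $P$, we can again make $q(\hat A)$ nonsingular. The vector $\hat b=\sum_c\hat w_c$ satisfies $\|\hat b-b_1\|\lesssim h^4$. It is a sum of at most $m$ eigenvectors for distinct eigenvalues, so $\mathcal Q_{m+1}(\hat A,\hat b,q)=\mathcal R(\widehat W)$. ∎

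In the regular case the algorithm knows the coordinates of $\Psi(p)$ for every $p$. By (4.11), it therefore also knows the nested rational Krylov spaces of $(\hat A,\hat b)$ for the original poles, in any order. Their orthonormal rational Arnoldi decomposition is obtained from a thin QR factorization of $\widehat W$ and a change of basis of order $m+1$, with no further access to $A$.

The dependence on $\kappa_V$ disappears if the matrix given to the solver may be perturbed. Let $G$ have independent centered complex Gaussian entries of variance $1/N$. By [1, Theorem 1.4], for $\|A\|\le1$ and $0<\gamma<1/2$, with probability at least $1-12/N$ we have $\|G\|\le4$, and $A+\gamma G$ has eigenvector condition number at most $N^2/\gamma$.

**Corollary 4.3.** *Let $A$ be any matrix with $\|A\|\le1$, and suppose that the solves are performed with $A+(\delta/8)G$. Under the remaining assumptions of Theorem 4.2, its conclusions hold with $L=\log_2(N/(\delta\eta))$, a larger absolute constant $C$, and probability at least $1-\eta-12/N$.*

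*Proof.* Apply the theorem to $(A+(\delta/8)G)/2$ and $q(2x)$, with tolerance $\delta/4$ and $\kappa_V=16N^2/\delta$. The denominator is almost surely nonsingular. The total change of $A$ is at most $\delta/2+\delta/2$. ∎

Sparse perturbations with a similar regularizing effect are constructed in [13].

## 5. Summary and future work

We showed that the exponential ill-conditioning of the fully parallel basis (1.1) can be removed without changing the space. For a diagonalizable matrix, a change of size $\delta$ in the starting vector yields equivalent poles whose basis has condition number $O(m^2\kappa_V/\delta)$. The dependence on each of $\delta$ and $\kappa_V$ is optimal. We then turned this idea into an algorithm that uses logarithmically many rounds of inexact solves, of which only one depends on the starting vector.

Theorem 4.2 is a complexity result, and we have not implemented its algorithm. The constant $K$ produced by the proof is very large, and the backward error retains only a fixed fraction of the digits of the solver. We have not analyzed the cost or the precision of the computations on the $O(mL)$ squares, which determine the poles and residues. The shifts are complex even for real data, and the backward error need not preserve symmetry.

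It remains open what the best power of $m$ in (2.3) is, and whether the $O(mL^2)$ solves of the set-up can be reduced to $O(m)$ in as few rounds. On the practical side, Theorem 2.3(b) suggests reading equivalent poles off a randomly perturbed rational Arnoldi decomposition of a coarse model. It would be useful to know when such poles remain well conditioned for the fine model.
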